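# Asymptotically Optimal Shell Bounds from Packing Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The shell bound of Langford and McAllester limits overfitting by counting the hypotheses at each level of true error. It charges for nearly identical hypotheses as if they were independent. Chaining accounts for similarity but loses constant factors, and these decide the outcome when the logarithm of the class size is proportional to the sample size $m$. We determine exactly what packing numbers imply in this regime, for zero-one loss and i.i.d. examples. Fix $q<1$ and a positive nonincreasing function $r$. Suppose a countable class has true errors at least $q$ and, for each $\epsilon$, at most $e^{mr(\epsilon)}$ hypotheses with pairwise disagreement above $\epsilon$. We show that its expected least training error is at least $\Lambda(q,r)-1/(2\sqrt m)$, where $\Lambda$ is given by a variational formula. Tree-structured classes attain $\Lambda(q,r)$ as $m\to\infty$. We also characterize the functions $r$ that give any guarantee at all, and derive a data-dependent bound for finite classes with known disagreement probabilities.

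**Keywords:** shell bounds, packing numbers, chaining, true error bounds, phase transitions

## 1. Introduction

We consider a set of hypotheses whose true errors are at least $q$ and ask how small the best training error among them can be. Langford and McAllester [12] answered this question when only the size of the set is known. With $e^{mR}$ hypotheses and $m$ examples, a training error $p<q$ is asymptotically possible when $D(p\|q)\le R$ and not otherwise, and independent hypotheses are the worst case. We answer it when the packing numbers of the set are known at every scale.

Suppose, for example, that there are $2^m$ hypotheses of true error $1/2$, and that any two disagree on at most 2% of the inputs. Counting allows a training error of $0$. Replacing the training errors by Gaussian variables with the same covariances predicts that none falls below $0.38$. The true worst case, computed in Section 5, is about $0.244$. Counting is far too pessimistic here, and the Gaussian prediction is not a valid bound.

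In general the single constraint $D(p\|q)\le R$ is replaced by one constraint for each scale. Think of the error bit of a hypothesis as being revealed in stages. The stages have one law $P$ on a fresh example and another law $Q$ on a training example. At the first stage where two independent completions under $P$ disagree with probability at most $\epsilon$, the divergence of $Q$ from $P$ may be at most $r(\epsilon)$. We prove that the least error probability under such a $Q$ is the limiting worst-case training error. Tree-structured classes realize every such pair of laws. The main work is to show that an arbitrary class, whose packings need not be nested, overfits no more than a tree.

Shell decompositions are due to Haussler, Kearns, Seung and Tishby [11], who handled infinite classes through a cover at a single scale. Langford and McAllester [12] proved that the counting bound is optimal up to asymptotic equality. They also observed that more refined techniques can lose to it because of their constants, and suggested that finite classes might show how to remove that slack. Our result removes it for packing numbers.

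Multiscale bounds go back to Dudley [7] and Talagrand [20]. Information-theoretic forms were given by Asadi, Abbe and Verdú [2] and by Zhou, Tian and Liu [23]. Recently Liu [13], Zadik [22], and Liu and Zadik [14] characterized Gaussian and Bernoulli suprema through rate-distortion functions and noisy channels. These characterizations apply to each individual process, up to universal constants. Ours concerns the worst class with given packing numbers, and loses no constant. Alon, Hanneke, Moran and Waknine [1] obtain the optimal coefficient for the residual term in a chaining bound. We know of no earlier exact result for the multiscale problem when $\ln|\mathcal H|$ is proportional to $m$.

Several ingredients are borrowed. Chaining along noisy versions of a hypothesis comes from [23], and the Brownian observation we use is that of stochastic localization [8]. Our potential is of the kind used to analyze regularized online learning [4]. The extremal classes are versions of Derrida's generalized random energy model [6] and of successive refinement codes [17].

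## 2. Mathematical Preliminaries

Examples $z=\langle x,y\rangle$ with binary labels are drawn independently from a distribution $\mathcal D$. Let $\ell_h(z)\in\{0,1\}$ indicate that $h$ errs on $z$. We write $e(h)$ for the true error and $\hat e(h)$ for the error on a sample $S$ of size $m$. As in [12], $\forall^\delta S$ means "with probability at least $1-\delta$ over $S$."

The distance $d(h,g)$ is the probability that $h$ and $g$ disagree, which equals $\mathbb E(\ell_h-\ell_g)^2$. The packing number $M(G,\epsilon)$ is the largest size of a subset of $G$ whose pairwise distances all exceed $\epsilon$. A *profile* is a nonincreasing function $r:(0,1]\to(0,\infty)$. A class $G$ *obeys* $r$ at sample size $m$ if
$$M(G,\epsilon)\le e^{mr(\epsilon)}\quad\text{for all }\epsilon\in(0,1].$$

We write $D(Q\|P)$ for KL-divergence and $D(p\|q)$ for the divergence between two coins. We use standard facts about divergence [5], including Pinsker's inequality and the variational inequality
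$$\mathbb E_Qf\le D(Q\|P)+\ln\mathbb E_Pe^f. \tag{1}$$
Changing one example changes $\inf_{h\in G}\hat e(h)$ by at most $1/m$. By McDiarmid's inequality [15], this infimum deviates from its mean by $t$ in a given direction with probability at most $e^{-2mt^2}$.

A *scheme* of length $J$ consists of two laws $P,Q$ for a sequence $V_1,\dots,V_J$ in standard Borel spaces, with $D(Q\|P)<\infty$, and a bit $b$ that is a function of the sequence. We abbreviate $P(b=1)$ to $P(b)$, and likewise for $Q$. At level $j$ define
$$K_j=D\big(Q_{V_1,\dots,V_j}\,\|\,P_{V_1,\dots,V_j}\big),\qquad \Delta_j=2\,\mathbb E_P\mathrm{Var}_P(b\mid V_1,\dots,V_j).$$
Then $K_j$ is nondecreasing, $\Delta_j$ is nonincreasing, and $\Delta_J=0$.

The scheme *fits* $r$ if for every $\epsilon\in(0,1]$ some level has $\Delta_j\le\epsilon$ and $K_j\le r(\epsilon)$. Equivalently, the first level with $\Delta_j\le\epsilon$ has $K_j\le r(\epsilon)$. For $0\le q<1$ define
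$$\Lambda(q,r)=\inf\{Q(b):\ \text{the scheme fits } r\text{ and }P(b)=q\}. \tag{2}$$
This is nonincreasing in $r$, and taking $Q=P$ shows that it is at most $q$. If $r$ is a constant $R$, data processing and the scheme $V_1=b$ give $\Lambda(q,r)=\min\{p:D(p\|q)\le R\}$, which is the counting bound.

Two schemes of equal length can be *mixed*. We choose one by a coin that has the same bias under $P$ and $Q$, and record the coin in $V_1$. Mixing averages each of $P(b)$, $Q(b)$, $K_j$ and $\Delta_j$.

**Lemma 2.1** *Every scheme can be replaced by one on finite alphabets with the same values of $P(b)$, $Q(b)$, $K_j$ and $\Delta_j$.*

**Proof** We use induction on $J$, with nothing to prove for $J=0$. Let $u(v)$ be the likelihood ratio of $V_1$. Let $(P^v,Q^v)$ be the conditional scheme given $V_1=v$, with $Q^v=P^v$ where $u(v)=0$. Integrating over $v$ under $P$ gives
$$1=\mathbb Eu,\quad P(b)=\mathbb EP^v(b),\quad Q(b)=\mathbb E\,uQ^v(b),\quad K_j=\mathbb E[u\ln u+uK^v_j],\quad \Delta_j=\mathbb E\Delta_j^v,$$
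where $K_1^v=0$ and $\Delta_1^v=2P^v(b)(1-P^v(b))$. The mean of an integrable random vector is a finite convex combination of its values, which can be chosen outside any null set. So a finitely supported law for $v$ gives the same integrals. Use this law under $P$ and $u$ times it under $Q$, and apply the induction hypothesis to each conditional scheme. ∎

## 3. The Upper Bound

Our main result limits how far training error can fall, and so gives an upper bound on true error.

**Theorem 3.1** *Let $G$ be a nonempty countable class that obeys a profile $r$ at sample size $m$. Suppose $q<1$ and $e(h)\ge q$ for all $h\in G$. Then*
$$\mathbb E\inf_{h\in G}\hat e(h)\ \ge\ \Lambda(q,r)-\frac1{2\sqrt m}.$$

For $q\in\{0,\frac1m,\dots,\frac{m-1}m\}$ define the shell $\mathcal H(q)=\{h\in\mathcal H:q\le e(h)<q+\frac1m\}$. Hypotheses with $e(h)=1$ have $\hat e(h)=1$ almost surely, and we ignore them. Put
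$$\xi=\frac1{2\sqrt m}+\sqrt{\frac{\ln(m/\delta)}{2m}}.$$
McDiarmid's inequality and a union bound over the $m$ shells give the following.

**Corollary 3.2** *Let $\mathcal H$ be countable and let each shell $\mathcal H(q)$ obey a profile $r_q$. Then $\forall^\delta S$, every $h$ in every shell $\mathcal H(q)$ has $\hat e(h)\ge\Lambda(q,r_q)-\xi$. In particular,*
$$e(h)\le\frac1m+\max\{q:\Lambda(q,r_q)\le\hat e(h)+\xi\}. \tag{3}$$

We prove Theorem 3.1 in the rest of this section. Finite subclasses of $G$ also obey $r$, so by monotone convergence we may take $G$ finite. We identify hypotheses at distance zero. We also identify each example with its vector of losses, so that $z$ takes finitely many values. The vectors $x_h=(\sqrt{\mathcal D(z)}\,\ell_h(z))_z$ then satisfy $|x_h-x_g|^2=d(h,g)\le1$.

In place of nested partitions we use noisy observations. Draw $h$ from a distribution $\mu$ on $G$ and let
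$$Y(t)=t\,x_h+\mathrm{BM}(t),$$
where $\mathrm{BM}$ is an independent standard Brownian motion. The value $Y(t)$ is a sufficient statistic for the path up to time $t$. Let $\mu_t$ be the posterior of $h$ given $Y(t)$, and let $I_\mu(t)=I(h;Y(t))$. The chain rule gives
$$I_\mu(t+\tau)=I_\mu(t)+\mathbb E\,I_{\mu_t}(\tau). \tag{4}$$

Let $d(\mu)$ be the mean distance between two independent draws from $\mu$. We have
$$\frac{\tau d(\mu)}4-\frac{\tau^2}{32}\le I_\mu(\tau)\le\frac{\tau d(\mu)}4. \tag{5}$$
Indeed, the identity of Guo, Shamai and Verdú [10] states that $I_\mu'(t)$ is half of $\mathbb E|x_h-\mathbb E_{\mu_t}x|^2$. This mean squared error equals $d(\mu)/2-\mathbb E|\mathbb E_{\mu_t}x-\mathbb E_\mu x|^2$, which gives the upper bound. By Pinsker's inequality the subtracted term is at most $I_\mu(t)/2\le t/8$, which gives the lower bound.

The first step is to bound information by packing numbers. The usual covering argument [21] gives $t\epsilon/2$ in the next lemma, and exactness requires $t\epsilon/4$. We use an entropic self-coupling [9, 13] and Sinkhorn scaling [19]. The infinitesimal comparison is similar in spirit to that of Samorodnitsky [18].

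**Lemma 3.3** *For every $\mu$ and all $t,\epsilon\ge0$, we have $I_\mu(t)\le\ln M(G,\epsilon)+t\epsilon/4$.*

**Proof** A self-coupling of $\mu$ is a law $\gamma$ on pairs with both marginals $\mu$. For $u\ge0$ its cost is
$$D(\gamma\|\mu\otimes\mu)+\frac u4\,\mathbb E_\gamma d.$$
Let $V(\mu,u)$ be the least cost, so that $V(\mu,0)=0$.

Work on the support of $\mu$ and put $k(h,g)=e^{-ud(h,g)/4}$. Since $k(h,h)=1$, the function
$$\alpha\mapsto 2\sum_h\mu(h)\alpha(h)-\sum_{h,g}e^{\alpha(h)+\alpha(g)}k(h,g)$$
tends to $-\infty$ at infinity and has a maximizer. With $f=e^\alpha$, the first-order condition says that $\gamma(h,g)=f(h)f(g)k(h,g)$ is a self-coupling. Any self-coupling $\gamma'$ has cost
$$2\sum_h\mu(h)\ln\frac{f(h)}{\mu(h)}+D(\gamma'\|\gamma). \tag{6}$$
So $\gamma$ is optimal, and Jensen's inequality gives $V(\mu,u)\le2\ln\sum f$.

The Motzkin–Straus theorem [16] says that two independent draws from any distribution on a graph with independence number $M$ are equal or adjacent with probability at least $1/M$. Joining hypotheses at distance at most $\epsilon$, we get
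$$1=\sum_{h,g}f(h)f(g)k(h,g)\ge\frac{e^{-u\epsilon/4}\,(\sum f)^2}{M(G,\epsilon)}.$$
Hence $V(\mu,u)\le\ln M(G,\epsilon)+u\epsilon/4$. It remains to show that $I_\mu(t)\le V(\mu,t)$.

By (6), (1) and Hoeffding's lemma,
$$V(\mu,u+\tau)\ge V(\mu,u)-\ln\mathbb E_\gamma e^{-\tau d/4}\ge V(\mu,u)+\frac\tau4\mathbb E_\gamma d-\frac{\tau^2}{128}. \tag{7}$$

The kernel $k(h,g)$ is proportional to $\int\varphi(w-\sqrt u\,x_h)\varphi(w-\sqrt u\,x_g)\,dw$, where $\varphi$ is the standard Gaussian density. So $\gamma$ is the law of two draws that are i.i.d. given some random variable $W$. Draw $(W,h)$ in this way, and draw $Y=Y(\tau)$ from $h$. Then draw $g$ afresh from the law of $h$ given $(W,Y)$.

Given $Y$, the law $\gamma_Y$ of $(h,g)$ is a self-coupling of $\mu_\tau$. Substituting $ud/4=\ln f(h)+\ln f(g)-\ln\gamma(h,g)$ shows that its expected cost is
$$V(\mu,u)-2I_\mu(\tau)+\mathbb E\,D(\gamma_Y\|\gamma).$$
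Compare the law of $(W,Y,h,g)$ with the law in which $h,g$ are i.i.d. given $W$ and $Y$ is independent of all three. Data processing gives
$$\mathbb E\,D(\gamma_Y\|\gamma)\le I(W;Y)+2I(h;Y\mid W)=I_\mu(\tau)+I(h;Y\mid W).$$
By (5), $I(h;Y\mid W)\le\tau\mathbb E_\gamma d/4$. Together with (7) this yields
$$I_\mu(\tau)+\mathbb E\,V(\mu_\tau,u)\le V(\mu,u+\tau)+\frac{\tau^2}{128}.$$
Take $\tau=t/N$ and apply this to $\mu_{i\tau}$ with $u=t-(i+1)\tau$, for $0\le i<N$. Summing with (4) gives $I_\mu(t)\le V(\mu,t)+t^2/(128N)$. Let $N\to\infty$. ∎

The central step extracts a scheme from the class. Let $L(h)$ be the number of errors of $h$ on a sample whose size is Poisson with mean $m$. Put
$$\bar p=\frac1m\,\mathbb E\min_hL(h),\qquad C(t)=\max_\mu I_\mu(t).$$

**Lemma 3.4** *For any $0\le s_1<\dots<s_n$ and $\eta>0$, there is a scheme of length $n+1$ with $P(b)\ge q-\eta$, $Q(b)\le\bar p+\eta$, and*
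$$K_i+\frac{s_i\Delta_i}4\le\frac{C(ms_i)}m+\eta\quad(i\le n),\qquad K_{n+1}\le\frac{\ln|G|}m+\eta.$$

**Proof** Put $c_i=C(ms_i)/m$ for $i\le n$ and $c_{n+1}=\ln|G|/m$. Consider the vectors that are coordinatewise at least
$$\big(Q(b),\,-P(b),\,K_1+s_1\Delta_1/4,\ \dots,\ K_n+s_n\Delta_n/4,\ K_{n+1}\big)$$
for some scheme. By mixing, they form a convex set. We must show that its closure contains $(\bar p,-q,c_1,\dots,c_{n+1})$.

If it does not, separation gives $\beta,\kappa,\theta_1,\dots,\theta_{n+1}\ge0$ and a number $A$ such that every scheme satisfies
$$\beta Q(b)-\kappa P(b)+\sum_{i\le n+1}\theta_iK_i+\sum_{i\le n}\frac{\theta_is_i\Delta_i}4\ \ge\ A\ >\ \beta\bar p-\kappa q+\sum_{i\le n+1}\theta_ic_i. \tag{8}$$
Increasing $\theta_{n+1}$ slightly preserves (8), so we take it positive.

For a loss vector $L$ and $t\ge0$ define
$$F_{L,t}(\mu)=\beta\,\mathbb E_\mu L-\sum_{i\le n}\theta_iI_\mu(s_it)-\theta_{n+1}H(\mu),\qquad\Phi(L,t)=\min_\mu F_{L,t}(\mu),$$
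where $H$ is entropy. The parameter $t$ will be the expected number of examples still to come.

Fix $L$ and $t$, and let $\mu$ minimize $F=F_{L,t}$. Let $T_i$ be the channel $h\mapsto Y(s_it)$ for $i\le n$, and let $T_{n+1}$ be the identity channel. We claim that for every $\nu$,
$$F(\nu)-F(\mu)\ge\sum_{i\le n+1}\theta_iD(\nu T_i\|\mu T_i). \tag{9}$$
To see this, put $\sigma=(1-\lambda)\mu+\lambda\nu$. For any channel $T$, the mutual information under $\sigma$ exceeds the weighted average of those under $\mu$ and $\nu$ by
$$(1-\lambda)D(\mu T\|\sigma T)+\lambda D(\nu T\|\sigma T).$$
Since $F(\mu)\le F(\sigma)$, it follows that $F(\nu)-F(\mu)\ge\sum_i\theta_iD(\nu T_i\|\sigma T_i)$. Letting $\lambda\to0$ gives (9), by lower semicontinuity of divergence.

For each example $z$, let $\nu_z$ be a minimizer for $\Phi(L+\ell(z),t)$. Define a scheme as follows. Under both laws $z$ is drawn from $\mathcal D$. The hypothesis $h$ is drawn from $\mu$ under $P$ and from $\nu_z$ under $Q$. The path $Y$ is then drawn from $h$. Set
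$$V_1=(z,Y(s_1t)),\qquad V_i=Y(s_it)\ \ (2\le i\le n),\qquad V_{n+1}=h,\qquad b=\ell_h(z).$$
For this scheme
$$P(b)\ge q,\qquad K_i=\mathbb E_zD(\nu_zT_i\|\mu T_i),\qquad\Delta_i=\mathbb E\,d(\mu_{s_it})\ \ (i\le n),$$
and $K_{n+1}$ is finite by (9). Applying (9) and then (8),
$$\mathbb E_z\Phi(L+\ell(z),t)-\Phi(L,t)\ge\beta Q(b)+\sum_{i\le n+1}\theta_iK_i\ge A+\kappa q-\sum_{i\le n}\frac{\theta_is_i\Delta_i}4. \tag{10}$$
On the other hand, evaluating $F_{L,t+\rho}$ at the same $\mu$ and using (4) and (5) gives
$$\Phi(L,t)-\Phi(L,t+\rho)\ge\rho\sum_{i\le n}\frac{\theta_is_i\Delta_i}4-c\rho^2,\qquad c=\sum_{i\le n}\frac{\theta_is_i^2}{32}. \tag{11}$$

Now run $N\ge m$ rounds, starting from $L=0$ and $t=m$. Each round lowers $t$ by $\rho=m/N$ and, with probability $\rho$, adds the losses of a fresh example to $L$. Add $\rho$ times (10) to (11). The terms in $\Delta_i$ cancel, so each round raises $\Phi$ in expectation by at least $\rho(A+\kappa q)-c\rho^2$.

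Initially $\Phi(0,m)\ge-m\sum_i\theta_ic_i$, and at the end $\Phi(L,0)\le\beta\min_hL(h)$. As $N\to\infty$ the number of examples converges in law to a Poisson variable, with bounded second moment. Therefore
$$\beta\bar p\ge A+\kappa q-\sum_i\theta_ic_i,$$
which contradicts (8). ∎

The last step converts the weighted constraints into one constraint for each scale.

**Lemma 3.5** *Let $\epsilon_1>\dots>\epsilon_J=0$ and $R_1,\dots,R_J$ be given. Suppose a scheme satisfies*
$$\min_i\,(K_i+s\Delta_i/4)\le R_j+s\epsilon_j/4\quad\text{for all }j\text{ and all }s\ge0.$$
*Then there is a scheme of length $J$ with the same $P(b)$ and $Q(b)$ whose levels satisfy $\Delta_j'\le\epsilon_j$ and $K_j'\le R_j$.*

**Proof** Let $k(\epsilon)$ be the minimum of $\sum_iw_iK_i$ over probability vectors $w$ with $\sum_iw_i\Delta_i\le\epsilon$. The program is feasible because the last level has $\Delta=0$. Linear programming duality and the hypothesis give $k(\epsilon_j)\le R_j$.

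The graph of $k$ is a convex polygonal line whose vertices, including the endpoint at $\epsilon=0$, are among the points $(\Delta_i,K_i)$. Choose one index for each vertex. Vertices further left have larger indices. An optimal $w^j$ for $\epsilon_j$ interpolates between the adjacent vertices, or uses the rightmost vertex if $\epsilon_j$ lies beyond it. Hence $w^1,\dots,w^J$ are stochastically increasing.

Let $U$ be an independent uniform variable under both laws, and let $i_j$ be the $U$-quantile of $w^j$. Then $i_1\le\dots\le i_J$. Put $V_j'=(U,V_1,\dots,V_{i_j})$. The new levels have
$$K_j'=\sum_iw_i^jK_i\le R_j,\qquad\Delta_j'=\sum_iw^j_i\Delta_i\le\epsilon_j.$$
Since $\Delta_J'=0$, the bit $b$ equals a function of $V_J'$ almost surely under $P$, and hence also under $Q$. ∎

**Proof of Theorem 3.1** The case $|G|=1$ follows from $\Lambda\le q$. Otherwise let $\epsilon_1>\dots>\epsilon_J=0$ be the values taken by $d$ on $G$. Fix $\eta>0$ and put $R_j=\frac1m\ln M(G,\epsilon_j)+2\eta$. Apply Lemma 3.4 with $s_i=(i-1)\eta$, taking $n$ so large that $s_n\epsilon_{J-1}/4\ge\ln|G|/m$.

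We check the hypothesis of Lemma 3.5. If $s\le s_n$, choose $s_i\in[s,s+\eta]$. Lemma 3.3 gives
$$K_i+\frac{s\Delta_i}4\le\frac{\ln M(G,\epsilon_j)}m+\frac{s_i\epsilon_j}4+\eta\le R_j+\frac{s\epsilon_j}4.$$
If $s>s_n$, use level $n+1$. It suffices for $j<J$ by the choice of $s_n$, and for $j=J$ because $M(G,0)=|G|$.

For $\epsilon\in(0,1]$, the largest $\epsilon_j\le\epsilon$ has $M(G,\epsilon_j)=M(G,\epsilon)$. So the scheme from Lemma 3.5 has a level with $\Delta\le\epsilon$ and $K\le r(\epsilon)+2\eta$.

Now fix $w\in(0,1)$ and suppose $\eta\le w\min(r(1)/2,\,1-q)$. Mix in, with weight $w$, the constant scheme $b=1$. The result fits $r$, has $P(b)\ge q$, and has $Q(b)\le\bar p+\eta+w$. Mixing with the constant scheme $b=0$ lowers $P(b)$ to $q$ without raising any of the other quantities. Letting $w\to0$ gives $\Lambda(q,r)\le\bar p$.

Finally, each additional example raises $\min_hL(h)$ by between $0$ and $1$. A Poisson variable $N$ of mean $m$ has $\mathbb E(N-m)_+\le\sqrt m/2$. Hence $\bar p\le\mathbb E\min_h\hat e(h)+1/(2\sqrt m)$. ∎

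## 4. Asymptotic Optimality of Theorem 3.1

Let $\Lambda_m(q,r)$ be the infimum of $\mathbb E\inf_{h\in G}\hat e(h)$ over all distributions and classes allowed in Theorem 3.1.

**Theorem 4.1** *For every profile $r$ and every $q<1$,*
$$\lim_{m\to\infty}\Lambda_m(q,r)=\Lambda(q,r).$$
*The limit is attained, in mean and in probability, by finite classes in which every true error equals $q$.*

**Proof** Take a scheme that fits $r$ and has $P(b)=q$. By Lemma 2.1 we may assume that its alphabets are finite. Put $K_0=0$. Form a tree of depth $J$ in which each node at depth $j-1$ has $\lfloor e^{m(K_j-K_{j-1})}\rfloor$ children. The number $N_j$ of nodes at depth $j$ satisfies
$$2^{-j}e^{mK_j}\le N_j\le e^{mK_j}.$$

The hypotheses are the leaves. To generate an example, work down the tree. Give each node at depth $j$ an independent symbol drawn from the $P$-law of $V_j$ given the symbols of its ancestors. The loss of a leaf is the value of $b$ on its path. To realize these losses by classifiers, draw a fair label $y$, let $x$ list the bits $y\oplus\ell_h$, and let $h$ read its own coordinate.

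Every leaf has true error $q$. Two leaves whose deepest common ancestor is at depth $i\ge1$ are at distance $\Delta_i$. So if $\Delta_j\le\epsilon$, an $\epsilon$-packing contains at most one leaf below each node at depth $j$. Since the scheme fits $r$, the class obeys $r$.

Choose distributions $Q_m\to Q$, supported within the support of $Q$, whose masses are multiples of $1/m$. Call a node at depth $j$ *good* if the $m$ symbol sequences on its path have as their empirical distribution the marginal of $Q_m$ on $V_1,\dots,V_j$. A good leaf has training error $Q_m(b)$. By the method of types [5], a node at depth $j$ is good with probability $\pi_j\ge e^{-mK_j-o(m)}$. Put $\pi_0=N_0=1$.

The ancestors of a good leaf are good. By permutation symmetry, given any good symbols down to depth $j$, a leaf below is good with probability $\pi_J/\pi_j$. So two leaves with deepest common ancestor at depth $j$ are both good with probability $\pi_J^2/\pi_j$. There are at most $N_J^2/N_j$ such ordered pairs. The number $Z$ of good leaves therefore satisfies
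$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\Big(\sum_{j=0}^J\frac1{N_j\pi_j}\Big)^{-1}\ge e^{-o(m)}.$$
McDiarmid's inequality now forces $\mathbb E\min_h\hat e(h)\le Q(b)+o(1)$.

Taking a diagonal sequence over schemes that approach the infimum in (2) gives classes with $\limsup\mathbb E\min_h\hat e(h)\le\Lambda(q,r)$. Theorem 3.1 gives the reverse inequality, and McDiarmid's inequality gives convergence in probability. ∎

Knowing the limiting profile exactly, rather than an upper bound on it, does not help. For $q>0$ and $\epsilon_i=2q(1-q)i/m$, $1\le i\le m$, add a family of $\lfloor e^{mr(\epsilon_i)}\rfloor$ hypotheses of error $q$ at mutual distance $\epsilon_i$. Such a family has independent losses with probability $i/m$ and a common loss otherwise. The least training error cannot rise, and $\frac1m\ln M$ now converges to $r(\epsilon)$ at every continuity point $\epsilon<2q(1-q)$.

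## 5. Asymptotic Analysis and Phase Transitions

Suppose that a profile $r_q$ is given for each $q\in[0,1)$, and that $r_q$ is nondecreasing in $q$. Call a sequence of countable classes and distributions *admissible* if each shell $\mathcal H_m(q)$ obeys $r_q$ at sample size $m$. The limiting form of (3) is
$$B(p)=\sup\{q<1:\Lambda(q,r_q)\le p\}.$$
As with the counting bound, $B$ can jump. Away from its jumps it equals the worst-case true error.

**Theorem 5.1** *Let $B$ be continuous at $p\in(0,1)$ and let $\eta>0$.*

*(a) For every admissible sequence, with probability tending to one, all $h$ with $\hat e(h)\le p$ have $e(h)\le B(p)+\eta$.*

*(b) For some admissible sequence, with probability tending to one, some $h$ with $\hat e(h)\le p$ has $e(h)\ge B(p)-\eta$.*

**Proof** Corollary 3.2 with $\delta=1/m$ gives $e(h)\le B(p+\xi)+1/m$, which proves (a).

For (b), continuity gives a $q>B(p)-\eta$ with $\Lambda(q,r_q)<p$. Take the classes of Theorem 4.1 for $q$ and $r_q$. Raise their true errors to $\lceil mq\rceil/m$ by giving probability $O(1/m)$ to an example on which every hypothesis errs. No distance increases, so the sequence is admissible. Only $O(1)$ training examples change in expectation, so the least training error still converges to $\Lambda(q,r_q)$. ∎

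For a single cluster of similar hypotheses, (2) can be solved explicitly.

**Theorem 5.2** *Let $0<q<1$, $0<\epsilon_0\le2q(1-q)$ and $0<\kappa\le R$. Let $r$ equal $R$ on $(0,\epsilon_0)$ and $\kappa$ on $[\epsilon_0,1]$. Put*
$$a=1-\frac{\epsilon_0}{2q},\qquad w=\frac qa,\qquad p^*=\min\{p\in[0,q]:\ w\,D(p/w\,\|\,a)\le R\}.$$
*Then $p^*-\sqrt{\kappa/2}\le\Lambda(q,r)\le p^*$.*

**Proof** For the upper bound, let $V_1$ be a coin of bias $w$ under both laws, and let $V_2=b$. On tails $b=0$. On heads $b$ has bias $a$ under $P$ and $p^*/w$ under $Q$. Then $K_1=0$, $\Delta_1=\epsilon_0$ and $K_2\le R$.

For the lower bound, take any scheme in (2). Let $\pi$ be the conditional $P$-mean of $b$ at the first level with $\Delta\le\epsilon_0$. For $\lambda>0$ put $\phi(x)=-\ln(1-x+xe^{-\lambda})$, so that $\mathbb E_Pe^{\phi(\pi)-\lambda b}=1$. Applying (1) at the first level with $\Delta=0$ gives
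$$\mathbb E_Q\phi(\pi)-\lambda Q(b)\le R.$$
Since $0\le\phi\le\lambda$, Pinsker's inequality gives $\mathbb E_Q\phi(\pi)\ge\mathbb E_P\phi(\pi)-\lambda\sqrt{\kappa/2}$.

The function $\phi(x)/x$ has a power series with positive coefficients, so it is convex and increasing. Under the law $\pi\,dP/q$, the mean of $\pi$ is at least $a$. Jensen's inequality then gives $\mathbb E_P\phi(\pi)\ge w\phi(a)$. Hence
$$w\phi(a)-\lambda\big(Q(b)+\sqrt{\kappa/2}\big)\le R\quad\text{for all }\lambda>0.$$
The result follows because $\sup_{\lambda>0}(\phi(a)-\lambda t)=D(t\|a)$ for $t\le a$. ∎

So the worst cluster makes all its errors on a set of probability $w$, and its members are independent on that set. The example in the introduction is $q=1/2$, $\epsilon_0=0.02$, $R=\ln2$ and $\kappa\to0$, for which $p^*\approx0.244$.

We next ask which profiles give any guarantee. Replacing $r$ by $\tau r$ corresponds to multiplying the sample size by $1/\tau$ while keeping the packing numbers fixed.

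**Theorem 5.3** *Let $r$ be a profile and $0<q<1$. Put $\epsilon_i=\exp(-2^i)$ and $R_i=r(\epsilon_i)$.*

*(a) If $\sum_i2^{-i}R_i<\infty$, then $\Lambda(q,\tau r)\to q$ as $\tau\to0$.*

*(b) If $\sum_i2^{-i}R_i=\infty$, then $\Lambda(q,\tau r)=0$ for every $\tau>0$.*

**Proof** (a) Take a scheme that fits $\tau r$ and has $P(b)=q$. Let $p_i$ be the conditional $P$-mean of $b$ at the first level with $\Delta\le\epsilon_i$. Then $p_i=b$ almost surely for large $i$. Under $P$, the increment $X_i=p_{i-1}-p_i$ is centered and bounded by one, with $\mathbb E_PX_i^2\le\epsilon_{i-1}$. So $\ln\mathbb E_Pe^{\lambda X_i}\le\epsilon_{i-1}e^\lambda$ for $\lambda>0$.

Fix $k\ge1$. Apply (1) with $\lambda=2^{i-2}$ to each $X_i$ with $i>k$, and apply Pinsker's inequality to $p_k$. This gives
$$q-Q(b)\le\sqrt{\tau R_k/2}+\sum_{i>k}\big(4\tau\,2^{-i}R_i+\exp(-2^{i-2})\big).$$
Let $\tau\to0$ and then $k\to\infty$.

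(b) We may take $\tau=1$. Choose $k\ge1$ with $1-\epsilon_k/2\ge q$. By summation by parts, $\sum_i2^{-i}(R_i-R_{i-1})$ diverges. So for some $n$ there are weights with
$$0\le w_i\le2^{-i-1}(R_i-R_{i-1}),\qquad\sum_{i=k}^nw_i(1-\epsilon_i/2)=q.$$
The choice of $k$ ensures that $\sum w_i\le1$.

Under both laws, let the first symbol equal $i$ with probability $w_i$. With the remaining probability it is blank and $b=0$. Given $i$, the bit $b$ has bias $1-\epsilon_i/2$ under $P$ and is $0$ under $Q$. Number the later symbols $k,\dots,n$. Symbol $l$ reveals $b$ if $i=l$ and is blank otherwise.

After the first symbol, $K=0$ and $\Delta\le\epsilon_k$. After symbol $l$,
$$K=\sum_{i\le l}w_i\ln(2/\epsilon_i)\le R_l,\qquad\Delta\le\epsilon_{l+1},$$
so this level serves all $\epsilon\in[\epsilon_{l+1},\epsilon_l]$. The last level has $\Delta=0$ and serves all smaller $\epsilon$. The scheme fits $r$ and has $Q(b)=0$. ∎

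Parametric growth falls on the divergent side. For any $\rho>0$, however small, there are finite classes with $M(G,\epsilon)\le(e/\epsilon)^{\rho m}$ and all true errors $1/2$ whose least training error tends to zero. Dudley's integral for the corresponding Gaussian process is only $O(\sqrt\rho)$. This is consistent with the bounds of Bshouty, Li and Long [3] for arbitrary consistent learners, which use the VC dimension in addition to a metric dimension.

## 6. A Data-Dependent Version

Bound (3) refers to the unknown shells. Disagreement probabilities do not involve labels, so they are known whenever the input distribution is. In that case we can follow [12] and replace true shells by empirical ones. For finite $\mathcal H$ put
$$\zeta=\sqrt{\frac{\ln\big(4m(1+\log_2|\mathcal H|)/\delta\big)}{2m}},\qquad\hat{\mathcal H}(q)=\{h:\ q-\zeta\le\hat e(h)\le q+\tfrac1m+\zeta\},$$
$$\hat r_q(\epsilon)=\frac1m\ln\Big(4\max\big(1,M(\hat{\mathcal H}(q),\epsilon)\big)\Big).$$

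**Theorem 6.1** *For finite $\mathcal H$, with probability at least $1-2\delta$, bound (3) holds with $\hat r_q$ in place of $r_q$.*

**Proof** For each shell and each $k$ with $2^k\le|\mathcal H(q)|$, fix a subset of size $2^k$ whose minimum distance is as large as possible. By Hoeffding's inequality, each member lies outside $\hat{\mathcal H}(q)$ with probability at most $2e^{-2m\zeta^2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every such subset has at least half its members in $\hat{\mathcal H}(q)$.

On this event $M(\mathcal H(q),\epsilon)\le4M(\hat{\mathcal H}(q),\epsilon)$ for all $q$ and $\epsilon$. Apply Corollary 3.2 with $r_q(\epsilon)=\frac1m\ln\max(4,M(\mathcal H(q),\epsilon))$, and use the monotonicity of $\Lambda$ in the profile. ∎

## 7. Discussion and Conclusion

When only the size of a shell is known, independent hypotheses overfit the most. When its packing numbers are known, trees do, and (2) gives the limiting amount. The counting bound is the case of a tree with one level.

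The optimality is asymptotic and concerns the worst class with a given profile. A particular class may overfit less. The additive term in (3) is of order $\sqrt{\ln(m/\delta)/m}$, so the bound does not give fast rates for errors below that scale. The empirical shells in Theorem 6.1 can be larger than the true ones, and we do not claim that this version is optimal. We also give no efficient method for finding packing numbers or for evaluating (2) in general.

Theorem 5.3 shows that packing numbers alone cannot explain why VC classes generalize. A natural next problem is to find the exact worst case when the packing numbers and the VC dimension are constrained together.
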